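# Information Loss of One-Mode Projection for Sparse and Heavily Weighted Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite network with an $n\times m$ weight matrix $A$ is often replaced by its one-mode projection $AA^\top$. We determine, to first order, how much information this discards. The setting is the weighted bipartite degree-corrected block model with Poisson weights, i.i.d. columns and a bounded number of column communities. All expected weights are of the same order $n^\beta$, for any fixed $\beta>-1$. The loss equals the largest excess of the entropy of a set of rows over the capacity of the projected entries that involve those rows. For heavy weights ($\beta>0$), the loss is negligible up to $(1+1/(2\beta))n$ columns and no further. For sparse networks ($\beta<0$) with equal expected row degrees, the threshold is a total weight of $(1+\beta)n^2/(4|\beta|)$. Unequal degrees can create an intermediate phase in which only the low-degree rows are retained. Below the threshold, and with known parameters, all but a vanishing fraction of the edges can be reconstructed. For $\beta\le0$ the projection alone suffices, up to relabeling columns. For $\beta>0$ we also use $o(n)$ revealed rows. The estimators are not computationally efficient.

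## 1 Introduction

Citation data have two modes, the citing and the cited. Xie, Pan and Zhang (2025) keep both when searching for the knowledge sources of statistics journals. They regard this choice as a key contribution, because projecting onto one mode is believed to destroy information (see also Larremore, Clauset and Jacobs 2014). Yet their Bi-SCORE method clusters each mode by singular vectors of $A$, which are eigenvectors of the projections $AA^\top$ and $A^\top A$. This raises a basic question: how much of a weighted bipartite network does a projection contain?

Earlier answers come from three directions. The first is deterministic. Everett and Borgatti (2013) argue that the two projections together lose little, while Kirkland (2018) and Wang and Kleinberg (2024) exhibit configurations that cause loss. The second is matrix factorization. Kueng and Tropp (2021) and Chen, Song, Tao and Zhang (2022) recover binary factors efficiently, in regimes where the columns are linearly independent. The third concerns random hypergraphs. Bresler, Guo and Polyanskiy (2024) and Bresler, Guo, Polyanskiy and Yao (2025) find the critical density exponents for hyperedges of a fixed size. The latter paper lists unequal sizes and random intersection graphs as open directions.

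These results do not cover networks with large column degrees and more columns than rows. There the projection has full rank and a continuum of real factorizations, so only the arithmetic of the weights can single out $A$.

In this paper, we obtain a first-order formula for the conditional entropy $H(A\mid AA^\top)$ under the Poisson model of Xie et al. (2025). We assume i.i.d. columns, boundedly many column communities, and expected weights within a constant factor of $n^\beta$, where $\beta>-1$. The critical number of columns is of order $n^{1+|\beta|}$ for sparse networks, $n\log n$ for bounded weights, and $n$ for heavy weights. We find the leading constant in each case, and we prove approximate reconstruction below it, using $o(n)$ revealed rows when $\beta>0$.

The proof compares two increments. A new column adds uncertainty about $A$, while a new row supplies equations that remove some. We show that one subspace controls both effects, and then integrate, in the spirit of the area theorem (Méasson, Montanari and Urbanke 2008). The subspace is found by pinning and Gaussian localization (Montanari 2008; Eldan 2020). Its role resembles that of the saturated subspace in the inverse theorem of Hochman (2015). Other borrowed ideas are credited where they are used.

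Section 2 describes the counting bound. Section 3 presents the model, the estimators and the theory. Section 4 evaluates the threshold in four scenarios, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 One-Mode Projection

Let $A_{ij}$ be the weight between row node $i$ and column node $j$, and let $G=AA^\top$. The other projection is covered by transposing $A$. We measure the loss by $H(A\mid G)$, in nats.

Suppose that the weights are Poisson with means of order $p$. Apart from a low-rank term, an entry of $G$ fluctuates by about $p\sqrt m$. For the critical values of $m$, it can therefore carry about

$$\ell=\tfrac12\log\{np(1+p)\}$$

nats. A set $U$ of rows is involved in about $|U|(n-|U|/2)$ distinct entries. If those rows have entropy above $\ell|U|(n-|U|/2)$, the excess is lost. Our main theorem says that, to first order, nothing else is.

## 3 Methodology

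### 3.1 Weighted Bipartite DCBM

In the weighted bipartite degree-corrected block model (Zhao, Hao and Zhu 2024), the $A_{ij}$ are conditionally independent Poisson variables with means $\Omega_{ij}=\theta_i\gamma_jB_{c^r_ic^c_j}$. Here $c^r_i$ and $c^c_j$ are community labels, and there are $L$ column communities.

**Assumption 1.** The number $L$ is bounded, $(\theta,c^r,B)$ is deterministic, and the pairs $(\gamma_j,c^c_j)$ are i.i.d. There are constants $C_0$ and $\beta>-1$ such that $p/C_0\le\Omega_{ij}\le C_0p$, where $p=n^{\beta+o(1)}$, and $p=1$ if $\beta=0$.

No rank or separation condition is placed on $B$. Write $\lambda=\log n$. Let $\iota_{ij}$ be minus the logarithm of the Poisson$(\Omega_{ij})$ probability of $A_{ij}$, and put $h_i=\mathbb E\iota_{ij}$. Then $h_i\asymp h$, where $h$ equals $p\lambda$, $1$ or $\lambda$ according as $\beta<0$, $\beta=0$ or $\beta>0$. Define

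$$\Delta_\ell(m)=\max_{U\subseteq[n]}\Big\{m\sum_{i\in U}h_i-\ell|U|\Big(n-\frac{|U|}2\Big)\Big\},\qquad m^*=\min_{U\ne\emptyset}\frac{\ell|U|(n-|U|/2)}{\sum_{i\in U}h_i}.\tag{1}$$

Thus $\Delta_\ell(m)=0$ exactly when $m\le m^*$, and $m^*\asymp n\lambda/h$.

We write $A_R$ for the rows of $A$ in a set $R$. The distance $\operatorname{dist}(X,Y)$ between two matrices is the number of differing entries, minimized over column permutations. Constants may depend on $C_0,\beta,L$ and on the fixed numbers $\varepsilon,\kappa$ below. Estimates are otherwise uniform.

### 3.2 Algorithm

Both estimators use the known law of $A$.

**Algorithm 1 (inverting the projection).**

1. Given $G$ alone, draw $\widehat A$ from the conditional law of $A$ given $G$.
2. Given also $A_R$, for a uniformly random set $R$ of $\lceil n/\lambda\rceil$ rows, let $\widetilde A_{ij}$ be the most likely value of $A_{ij}$ given $(G,A_R)$.

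### 3.3 Theoretical Property

Let $\mathcal H(m)=H(A_{\cdot1}\mid G)$ be the uncertainty about one column when there are $m$ columns. A new row $x$ contributes the vector $Ax$ to the projection. The first proposition links these two objects.

**Proposition 1.** *Suppose that Assumption 1 holds and $m\asymp m^*$, and fix an integer $\kappa\ge1$. There are an integer $r\le n/\lambda^{2\kappa+1}$, depending only on $n$ and $\kappa$, and a random set $U\subseteq[n]$ with the following properties. Here $x$ is any additional row that obeys Assumption 1, and $h_0$ is its entropy per entry.*

*(i) We have* $\mathcal H(m-r)\le\mathbb E\sum_{i\in U}h_i+O(nh/\lambda^\kappa)$.

*(ii) If $\beta\le0$, then for some $\ell'=(1-o(1))\ell$,*

$$H(Ax\mid G)\ge\mathbb E\min\{mh_0+\ell'|U|,\ n\ell'\}-O(n/\lambda^\kappa).$$

*(iii) If $\beta>0$ and $\mu=m/n\in[1+\varepsilon,1+1/(2\beta)]$, then*

$$H(Ax\mid G)\ge mh_0+\mathcal H(m-r)+\tfrac12\{1+\beta-\mu\beta-o(1)\}\lambda\,\mathbb E|U|-O(n/\lambda^\kappa).$$

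See Appendix A.1 for the proof. The more coordinates of a column remain free, the more a new row reveals. Adding rows and columns together gives the next bound, proved in Appendix A.2.

**Proposition 2.** *Suppose that Assumption 1 holds and $m\asymp m^*$, and fix $\kappa$. If $\beta\le0$, then for some $\ell'=(1-o(1))\ell$,*

$$H(A\mid G)\le\Delta_{\ell'}(m)+O(n^2\lambda^{1-\kappa}).$$

*If $\beta>0$ and $(1+\varepsilon)n\le m\le(1-\varepsilon)m^*$, then $H(A\mid G)=O(n^2\lambda^{1-\kappa})$.*

Small entropy still allows a few very different factorizations. For $\beta\le0$ these are excluded in Appendix A.3.

**Proposition 3.** *Suppose that Assumption 1 holds with $\beta\le0$, and $m^*/3\le m\le(1-\varepsilon)m^*$. If $X$ and $Y$ each have the law of $A$ and $XX^\top=YY^\top$ almost surely, then $\mathbb E\operatorname{dist}(X,Y)=o(nmp)$.*

We can now state the main results. Note that $H(A)\asymp nmh$, and that the expected number of nonzero entries of $A$ is of order $nm\min(p,1)$.

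**Theorem 1.** *Under Assumption 1, for every sequence $m=m(n)\ge1$,*

$$H(A\mid AA^\top)=\Delta_\ell(m)+o(H(A)).$$

*If $U$ attains the maximum in (1), then $H(A_{U^c}\mid G)=o(H(A))$. If $m\le(1-\varepsilon)m^*$, then $H(A\mid G)=O(H(A)/\log^\kappa n)$ for every fixed $\kappa$.*

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\varepsilon>0$.*

*(a) If $m\le(1-\varepsilon)m^*$, then the expected number of entries with $\widetilde A_{ij}\ne A_{ij}$ is $o(nm\min(p,1))$.*

*(b) If in addition $\beta\le0$, then $\mathbb E\operatorname{dist}(\widehat A,A)=o(nmp)$.*

*(c) If $\Delta_\ell(m)\ge\varepsilon H(A)$ and $m\le n^{O(1)}$, then every estimator based on $G$ and $o(n)$ randomly chosen rows has expected distance at least $c\,nm\min(p,1)$ from $A$, for a constant $c>0$.*

Both theorems are proved in Appendix A.4.

## 4 Thresholds in Four Scenarios

**Scenario 1: Heavy weights.** For $\beta>0$, we have $h_i\sim\beta\lambda/2$ and $\ell\sim(\beta+1/2)\lambda$. Hence

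$$m^*\sim\Big(1+\frac1{2\beta}\Big)n.$$

Integrality carries the projection a constant factor beyond the rank barrier $m=n$. This advantage shrinks as the weights grow.

**Scenario 2: Sparse networks.** For $\beta<0$, let $D_i$ be the expected degree of row $i$. Up to factors $1+o(1)$, the condition $m\le m^*$ reads

$$\sum_{i\in U}D_i\le\frac{1+\beta}{2|\beta|}\,|U|\Big(n-\frac{|U|}{2}\Big)\quad\text{for all }U.$$

With equal degrees, the critical total weight is $(1+\beta)n^2/(4|\beta|)$.

**Scenario 3: Equal row entropies.** If the $h_i$ are asymptotically equal, then $m^*\sim n\ell/(2h_1)$. For bounded weights this is $n\log n/(4h_1)$. The transition is of all-or-nothing type. Indeed, $I(A_{\cdot1};G)$ is the nonincreasing increment of $H(G)$ in $m$, and $H(G)\sim n^2\ell/2$ at both $m^*$ and $(1+\varepsilon)m^*$. So $I(A_{\cdot1};G)=o(H(A_{\cdot1}))$ for $m\ge(1+\varepsilon)m^*$.

**Scenario 4: Degree heterogeneity.** Let $\beta<0$. Suppose that half of the rows have entry entropy $h_1$, and the other half have $a>3$ times their expected degree. When

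$$\frac{3}{4a}<\frac{mh_1}{n\ell}<\frac14,$$

with a fixed margin, the maximizer in (1) is the high-degree half. The low-degree rows are retained, while a constant fraction of the entropy of the others is lost.

## 5 Discussion

Under Assumption 1, a counting condition on sets of rows decides whether projection loses a nonnegligible share of the information. Below the threshold, almost all of the bipartite information is still present in the projection.

Several questions remain. We do not prove exact recovery, and for heavy weights our reconstruction uses a vanishing fraction of revealed rows. We give no efficient algorithm. Finally, the theory is asymptotic and requires comparable expected weights, so it does not apply literally to the skewed $8\times334$ network of Xie et al. (2025). Weights on several polynomial scales may produce further phases.

## Appendix A Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Such failures contribute $o(1)$ to the entropies and moments below. We use three elementary facts.

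**(F1)** $\operatorname{Var}\iota_{ij}=O(\lambda^2\min(p,1))$.

**(F2)** For any random set $U$, $H((A_{ij})_{i\in U}\mid U)\le\mathbb E\sum_{i\in U}\iota_{ij}+O(\lambda)$. To see this, encode $\Omega_{\cdot j}$ to polynomial accuracy with $O(\lambda)$ nats, and then use the Poisson code. Consequently, $H(A_R)=m\sum_{i\in R}h_i+O(m\lambda)$ and $I(A_{\cdot j};\Omega_{\cdot j})=O(\lambda)$.

**(F3)** Revealing a column is equivalent to deleting it. Hence $\mathcal H$ is nondecreasing and $H(A\mid G)=\mathcal H(1)+\dots+\mathcal H(m)$.

### A.1 Proof of Proposition 1

Set

$$w=\lceil\lambda\rceil^{\kappa+3},\quad u=w^{-3},\quad\delta=e^{-w},\quad r_1=\lfloor n/w^4\rfloor,\quad r=w^2r_1,\quad b=\lceil1/(p\lambda)\rceil,\quad t=\lfloor n/(bw^{17})\rfloor .$$

Thus $b=1$ for $\beta\ge0$. A *group* is a set of $b$ columns, and $W$ denotes their sum. Let $\mathcal F_k$ be generated by $G$ and the first $k$ columns. Given $\mathcal F_k$, the remaining columns are exchangeable, and groups are always taken among them.

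We attach noisy *tags* to each group. The tag $\tau^0$ lists the pairs $(\gamma_j,c_j^c)$ of its columns. Recursively, define

$$\Gamma_\nu(k)=\mathbb E[\operatorname{Cov}(W\mid\mathcal F_k,\tau^\nu)\mid\mathcal F_k],\qquad\Lambda_\nu=u\{\Gamma_\nu(\nu r_1)+\delta I\}^{-1},\qquad\tau^{\nu+1}=(\tau^\nu,\Lambda_\nu^{1/2}W+Z),$$

where each $Z$ is a fresh standard Gaussian vector. We need four lemmas, proved in Appendices A.5–A.8.

**Lemma A.1.** *There is $\nu<w^2$ for which the following holds, with $k_0=\nu r_1$, $\mathcal F=\mathcal F_{k_0}$, $\tau=\tau^\nu$ and $\Lambda=\Lambda_\nu$. There are an $\mathcal F$-measurable set $U$ and matrix $\Theta$ such that $d=|U|$ and $\pi(v)=v_{U^c}-\Theta v_U$ satisfy:*

*(a) $I(W;\tau^{\nu+1}\mid\mathcal F_k)=O(n/w)$ for $k\ge k_0$.*

*(b) W.o.p., $\pi(W)$ is within $\exp(-\lambda^{3/2}/2)$ of a function of $(\mathcal F,\tau)$.*

*(c) For $k_0\le k\le k_0+r_1$, the matrix $M_k=\Lambda^{1/2}\Gamma_{\nu+1}(k)\Lambda^{1/2}$ satisfies $0\preceq M_k\preceq I$ and $\mathbb E\operatorname{tr}M_k\le un$. The number $\rho_k$ of its eigenvalues that are at least $u/2$ satisfies $\mathbb E\rho_k\ge\mathbb Ed-O(n\lambda^2/w)$.*

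*(d) If $\beta\le0$, the pairs $(U,\Theta)$ with $|U|=d$ lie in a deterministic family of size $\exp\{O(dn\bar a)\}$, where $\bar a=bp\log(e/(bp))$.*

If $\beta\le0$, let $E=0$ and $y_0=1$. If $\beta>0$, let $E=\lceil2\beta\rceil$ and $y_l=\lfloor p^{l/(2E)}\rfloor$ for $0\le l\le E$.

**Lemma A.2.** *Let $k_0\le k\le k_0+r_1/2$. Take $(E+1)t+1$ disjoint groups. Let $W_0$ be the sum of one of them, and let each of $S_0,\dots,S_E$ be the sum of $t$ others, using each group once. Then $D=W_0+\sum_ly_lS_l$ satisfies*

$$H(D\mid\mathcal F_k,\text{ the tags }\tau\text{ of these groups})\ge H(W\mid\mathcal F_{k_0+r_1})+\{\tfrac12\log(np)-o(\lambda)\}\mathbb Ed-O(n/\lambda^\kappa).$$

**Lemma A.3.** *Let $\beta\le0$, and fix $\Omega$. Let $x\in\{0,\dots,\lfloor\lambda\rfloor\}^m$ be independent of $A$, with $\|x\|_1=O(mp)$ and all atoms at most $e^{-E_0}$. Suppose that its law is at most twice a product law in which $\mathbb P(x_j\ne0)\le2C_0p$. To each pair in Lemma A.1(d), attach an integer vector function $\varphi(x)$ that may depend on $A_U$. Then w.o.p. over $A$, simultaneously for all pairs, the entropy of $A_{U^c}x+\varphi(x)$ over $x$ is at least*

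$$\min\{E_0-o(\lambda)d,\ (n-d)\ell-o(n\lambda)\}-O(n/\lambda^\kappa).$$

**Lemma A.4.** *Let $\beta>0$ and $\mu=m/n\in[1+\varepsilon,1+1/(2\beta)]$. W.o.p., for every $U$ and every real $\Theta$, the set*

$$\mathcal A=\{v\in\mathbb Z^m:\ \|v\|_\infty\le\lambda\sqrt p,\ \|\pi(Av)\|_\infty\le e^{-\lambda^{5/4}}\}$$

*satisfies $\log|\mathcal A|\le\frac12(\mu\beta+o(1))\lambda d+O(n/\lambda^\kappa)$.*

**Proof of (i).** By Lemma A.1(b), the integer vector $W_{U^c}$ is w.o.p. determined by $(\mathcal F,\tau,W_U)$. With part (a), this gives

$$H(W_{U^c}\mid\mathcal F,W_U)=O(n/w).\tag{2}$$

Take the $m_1=b\lceil\lambda^2\rceil$ columns that follow column $k_0$. We claim that their $U^c$-parts have entropy $O(m_1nh/\lambda^\kappa)$ given $\mathcal F$ and their $U$-parts. For $b=1$ this follows from (2).

For $b>1$, use the count-min sketch (Cormode and Muthukrishnan 2005). Draw $\lceil\lambda^2\rceil$ independent random partitions of these columns into groups. W.o.p., each row has at most $m_1/(2b)$ nonzero entries among them. In each partition, a given entry then equals its group sum with probability at least $1/2$. So w.o.p. every entry is the minimum of its group sums. Applying (2) to the $O(\lambda^2m_1/b)$ groups proves the claim.

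By (F2), each $U$-part has entropy at most $\mathbb E\sum_{i\in U}\iota_{ij}+O(\lambda)$. Exchangeability lets us replace $\iota_{ij}$ by its average over $j>k_0$. By (F1), that average is within $O(h/\lambda^\kappa)$ of $h_i$ in mean. Finally, the joint entropy of the $m_1$ columns given $\mathcal F$ is at least $m_1\mathcal H(m-r)$, by (F3). This proves (i).

**A decomposition for (ii) and (iii).** Let $S=Ax$, and let $\upsilon$ be an independent uniform variable on $[0,1]$. Put $Q=\lfloor\zeta\pi(S)+\upsilon\rfloor$ coordinatewise, where $\zeta=1$ if $\beta\le0$ and $\zeta=\exp(\lambda^{5/4})$ if $\beta>0$.

In each case below, $S-S'$ is a combination of tagged groups. A $\sigma$-field $\mathcal G$ contains $\mathcal F$, $\upsilon$, those tags and their coefficients. By Lemma A.1(b), $Q$ is then w.o.p. determined by $(\mathcal G,S')$. Since $Q$ is a function of $(S,\mathcal G)$,

$$H(S\mid G)\ge H(Q\mid\mathcal G)+H(S\mid\mathcal G,Q)\ge H(Q\mid\mathcal G)+H(S\mid\mathcal G,S')-1.\tag{3}$$

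The *window* consists of $w$ consecutive *blocks* of $\lfloor r_1/(2w)\rfloor$ columns, starting after column $k_0$.

**Proof of (ii).** Given $\Omega$, each $x_j$ takes each of the values $0$ and $1$ with probability at least $cp$, and $r/m=o(p)$. We may therefore generate $x$ as follows. Independently of $(A,\Omega)$, mark each column $0$ or $1$ with probability $2r/m$ each. Set $x_j$ equal to the mark if there is one, and otherwise draw it from the residual law.

Condition on the marks. W.o.p., each mark occurs between $r$ and $3r$ times. Reorder the columns so that all columns up to the end of the window are marked, with exactly $(t+1)b$ ones, all in a single block. Let $S'$ be the contribution of the columns after the window. The law of $(A,S')$ does not depend on which block holds the ones.

Since $H(S')=O(n\lambda)$, the chain rule gives a block, starting after some column $k$, with $I(\text{block};S'\mid\mathcal F_k)=O(n\lambda/w)$. Place the ones there and split them into $t+1$ groups. Let $\mathcal G$ consist of the marks, $\upsilon$, $\mathcal F_k$ and the tags of these groups. Lemma A.2 yields

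$$H(S\mid\mathcal G,S')\ge(1-o(1))\ell\,\mathbb Ed-O(n/\lambda^\kappa).$$

Let $x^\circ$ be $x$ with its marked coordinates set to zero. By (F1) and Chebyshev's inequality, the following holds with probability $1-O(n^{-c})$: the entries of $x^\circ$ are at most $\lambda$, their sum is $O(mp)$, and the probability of $x^\circ$ given $\Omega$ and the marks is at most $\exp\{-mh_0+O(n/\lambda^\kappa)\}$. Condition on this event. Up to a shift determined by $A$ and the marks, $Q=A_{U^c}x^\circ+\lfloor\upsilon-\Theta A_Ux\rfloor$. Conditioning further on $(A,\Omega)$, Lemma A.3 gives

$$H(Q\mid\mathcal G)\ge\mathbb E\min\{mh_0-o(\lambda)d,\ (n-d)\ell-o(n\lambda)\}-O(n/\lambda^\kappa).$$

Adding the two bounds in (3) proves (ii).

**Proof of (iii).** Here the entries of $x$ are large, and we create the multipliers $y_l$ as differences. Each $y_l$ is at most $\sqrt p$, so the Poisson law of $x_j$ has constant overlap with its shift by $y_l$. Hence, given $\Omega$, there are independent exchangeable pairs $(x_j,x_j')$ with $\mathbb P(x_j-x'_j=y_l)\ge c$ for every $l$.

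Let $\mathcal G$ consist of $\mathcal F$, $\upsilon$, and the tags and pairs of all window columns. Let $S'$ be the contribution of the other columns. Put $g_i=H(S\mid\mathcal G,S',\text{blocks}\le i)$. This sequence decreases from $g_0=O(n\lambda)$, so some $i$ satisfies

$$g_{i-1}-g_i+I(\text{block }i;S'\mid\mathcal G,\text{blocks}<i)=O(n\lambda/w).$$

Let $\widetilde S$ be $S$ with $x'$ in place of $x$ on block $i$. We argue as in the entropy triangle inequality of Ruzsa (2009), conditioning throughout on $\mathcal G$, $S'$ and the earlier blocks. By symmetry, $H(\widetilde S)=H(S)=g_{i-1}$. Since $S-\widetilde S$ is a function of block $i$,

$$H(S-\widetilde S)+g_i\le H(S,\widetilde S)\le2g_{i-1}.$$

Removing $S'$ from the conditioning, we obtain

$$H(S-\widetilde S\mid\mathcal G,\text{blocks}<i)\le g_0+O(n\lambda/w).$$

By thinning, give each column of block $i$ the mark $l$ with a fixed positive probability, independently of $(A,\Omega)$, so that this mark implies $x_j-x_j'=y_l$. W.o.p., we can keep $t$ columns of each mark and one more of mark $0$. Reveal all other window columns. The pairs $(x_j,x_j')$ say nothing further about $A$, because the tags contain $\tau^0$. What remains of $S-\widetilde S$ is the variable $D$ of Lemma A.2. Therefore

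$$g_0\ge\mathcal H(m-r)+\tfrac12(1+\beta-o(1))\lambda\,\mathbb Ed-O(n/\lambda^\kappa).$$

W.o.p., every $x_j$ is within $\lambda\sqrt p/2$ of its mean. Two such vectors with the same $Q$ differ by an element of $\mathcal A$. Conditioning on $(A,\Omega)$ thus gives $H(Q\mid\mathcal G)\ge mh_0-O(r_1\lambda)-\mathbb E\log|\mathcal A|$. Lemma A.4 and (3) complete the proof. ∎

### A.2 Proof of Proposition 2

For a set $R$ of rows and $M$ columns, let $\mathcal D(R,M)$ be $M\sum_{i\in R}h_i$ minus the entropy of the corresponding projection. By (F2), $H(A\mid G)=\mathcal D([n],m)+O(m\lambda)$. Adding the $M$th column increases $\mathcal D$ by at most $\mathcal H_R(M)$, the function $\mathcal H$ of the submodel. Adding row $i$, with entries $x$, increases it by at most $Mh_i-H(A_Rx\mid A_RA_R^\top)$.

Order the rows at random, and let $R_k$ be the first $k$. Put $\mu=m/n$ and $M_k=\lfloor\mu k-T\rfloor$, with $T$ uniform on $[0,m/\lambda^{\kappa+1}]$. For $n/\lambda^\kappa\le k\le n-n/\lambda^\kappa$, step $k$ is

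$$(R_k,M_{k-1})\to(R_k,M_k)\to(R_{k+1},M_k).$$

The entries not covered by these steps contribute $O(n^2\lambda^{1-\kappa})$ to $\mathcal D$. Proposition 1 applies to $(R_k,M_k)$, with $k$ in place of $n$.

Except at its two extreme values, $M_k$ is uniformly distributed and $\mathbb E[M_k-M_{k-1}\mid M_k]=\mu$. The function $\mathcal H_{R_k}$ is monotone and $O(nh)$. So, on averaging over $T$, the new columns cost at most $\mu\,\mathbb E\mathcal H_{R_k}(M_k-r)+O(n\lambda^{1-\kappa})$. Below we suppress errors of this order.

**Case $\beta>0$.** We have $M_k/k=\mu-o(1)$. By parts (i) and (iii), the expected increase in step $k$ is at most

$$(\mu-1)\,\mathbb E\mathcal H_{R_k}(M_k-r)-\tfrac12(1+\beta-\mu\beta-o(1))\lambda\,\mathbb E|U|\le\tfrac12\{2(\mu-1)\beta-1+o(1)\}\lambda\,\mathbb E|U|\le0 .$$

**Case $\beta\le0$.** Let $\Phi(f)$ be the sum of the $fn$ largest numbers $mh_i$, interpolated linearly. By convexity between grid points,

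$$\Delta_{\ell'}(m)=\max_{0\le f\le1}\{\Phi(f)-n^2\ell'(f-f^2/2)\}.$$

By Hoeffding's inequality, the empirical distribution functions of the $h_i$ on $R_k$ and on its complement are w.o.p. within $n^{-1/3}$ of the overall one. Put $s=k/n$ and $f=|U|/k$. By (i), the columns cost at most the expectation of $(s/n)\Phi(f)$. The new row is uniform outside $R_k$, so by (ii) it costs at most the expectation of

$$\frac sn\sum_{i=1}^n\max\{mh_i-n\ell',\,-fn\ell'\}=\frac sn\{\Phi(f')-n^2\ell'(f+f'-ff')\}.$$

Here $f'$ is the fraction of indices at which the first term is the larger. Since $ff'\le(f^2+f'^2)/2$, the step costs at most $2k\Delta_{\ell'}(m)/n^2$.

In both cases, summing over $k<n$ finishes the proof. ∎

### A.3 Proof of Proposition 3

We use a coupling in the manner of Marton (1986). Suppose that $x$ has independent Poisson entries with means at most $C_0p$, and that $I(x;T)=\epsilon mp$. Then there is a copy $x^\circ$ of $x$, independent of $T$, with

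$$\mathbb E\|x-x^\circ\|_0=O\{(\sqrt\epsilon+\epsilon)mp\}.\tag{4}$$

Indeed, couple the coordinates maximally, one at a time. By the Hellinger bound, a law at relative entropy $K$ from such a Poisson law is at total variation distance $O(\sqrt{pK}+K)$ from it. Now sum, using the chain rule and Cauchy–Schwarz.

**Step 1: decoupling the rows.** Draw mean matrices $\Omega$ given $X$ and $\Omega'$ given $Y$, conditionally independently. Put $\eta=\varepsilon/4$ and $\epsilon_0=\lambda^{-12}$. A set $R$ of at least $(1-\eta)n$ rows has threshold at least $(1-2\eta-o(1))m^*$. By Proposition 2, $H(X_R\mid Y_R)$ and $H(Y_R\mid X_R)$ are $O(\epsilon_0n^2)$. By (F2), so are $I(X;\Omega)$ and $I(Y;\Omega')$.

For a uniformly random $k$-set $R$, the function $k\mapsto H(X_R,Y_R\mid R,\Omega,\Omega')$ is concave. On $[(1-\eta)n,n]$ it is within $O(\epsilon_0n^2)$ of the linear function $(km/n)\sum_ih_i$. So some $k$ in the middle third of this interval has second difference $O(\epsilon_0)$. Fix this $k$, and let $\mathcal P=(R,X_R,Y_R,\Omega,\Omega')$.

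Pick distinct random $i,i'\notin R$, with rows $(x,y)$ and $(x',y')$. The second difference is minus their mutual information given $(\mathcal P,i,i')$. By Pinsker's inequality, we may make the two pairs conditionally independent, and still have

$$x\cdot x'=y\cdot y'\quad\text{with probability }1-o(1).\tag{5}$$

The rows of $X$ are independent given $\Omega$, so $\sum_{i\notin R}I(X_{i\cdot};\mathcal P\mid R,\Omega)=O(\epsilon_0n^2)$. By (4), we can write $x=x^\circ+e$. Here $x^\circ$ has exactly the product Poisson law given $(\mathcal P,i)$, and $\mathbb E\|e\|_0=O(mp/\lambda^6)$. Write $y=y^\circ+f$ likewise, and do the same for row $i'$. All entries are at most $\lambda$ w.o.p. Let $\bar x=x^\circ-\Omega_{i\cdot}$ and $\bar y=y^\circ-\Omega'_{i\cdot}$.

**Step 2: an identity in mean square.** We show that $\Xi=\bar x\cdot\bar x'-\bar y\cdot\bar y'$ satisfies $\mathbb E\Xi^2=o(mp^2)$. Conditioning on $(\mathcal P,i,i')$ is understood. Define the label

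$$T=(e,\ f,\ \lfloor\bar x\cdot\Omega_{i'\cdot}\rfloor,\ \lfloor\bar y\cdot\Omega'_{i'\cdot}\rfloor),$$

and define $T'$ symmetrically. By independence, $\mathbb E(\bar x\cdot e')^2\le C_0p\,\mathbb E\|e'\|^2=o(mp^2)$, and the other cross terms are similar. Expanding (5) shows that $\Xi$ is a function of $(T,T')$ up to $o_P(p\sqrt m)$. Since $\mathbb E\Xi^4=O(m^2p^4)$, we get $\mathbb E\operatorname{Var}(\Xi\mid T,T')=o(mp^2)$.

The label has entropy $O(mp/\lambda^5)$. A second use of (4) shows that $v=\mathbb E[\bar x\mid T]$ has $\mathbb E\|v\|^2=o(mp)$. The independent vector $v'=\mathbb E[\bar x'\mid T']$ is centered, with covariance at most $C_0pI$. Thus $\mathbb E[\bar x\cdot\bar x'\mid T,T']=v\cdot v'$ has second moment $o(mp^2)$. The same holds for $\bar y$, which proves the claim.

**Step 3: a linear relation.** Now take moments given $\mathcal P$, averaging over $i\notin R$. Let $\sigma_j=\mathbb E\bar x_j^2$, $\sigma_a'=\mathbb E\bar y_a^2$ and $O_{ja}=\mathbb E[\bar x_j\bar y_a]/\sqrt{\sigma_j\sigma'_a}$. Each of $\bar x,\bar y$ has uncorrelated coordinates, so $\|O\|\le1$. Allowing $i=i'$ changes $\mathbb E\Xi^2$ negligibly, and turns it into

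$$\sum_{j,a}O_{ja}^2(\sigma_j-\sigma'_a)^2+\sum_j\sigma_j^2\Big(1-\sum_aO_{ja}^2\Big)+\sum_a\sigma_a'^2\Big(1-\sum_jO_{ja}^2\Big).$$

All terms are nonnegative. Hence, with probability $1-o(1)$, all but $o(m)$ indices $a$ have the following property. The coefficients $\alpha_j=O_{ja}\sqrt{\sigma'_a/\sigma_j}$ satisfy $\|\alpha\|^2=1+o(1)$ and $\mathbb E(\bar y_a-\alpha\cdot\bar x)^2=o(p)$.

**Step 4: integrality.** Fix such an $a$. For some row $i$, the variable $\alpha\cdot x^\circ$ is within mean square $o(p)$ of a coset of $\mathbb Z$. Its characteristic function at $2\pi$ therefore has modulus

$$\exp\Big\{-\sum_j\Omega_{ij}(1-\cos2\pi\alpha_j)\Big\}\ge1-o(p).$$

So $\alpha$ is within $o(1)$ of an integer vector, which must be plus or minus a coordinate vector, with index $j=j(a)$. The map $a\mapsto j(a)$ is injective because $\|O\|\le1$. On average over $i$, the variance of $y_a^\circ\mp x_j^\circ$ is $o(p)$.

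An integer variable with variance $v$ equals some constant $q$ with probability at least $1-4v$. The relation $y^\circ_a+x^\circ_j=q$ cannot hold with probability $1-o(p)$. For $q\le0$, it fails whenever $x^\circ_j\ge1$. For $q\ge1$, Markov's inequality forces $q=O(p)$, and then $x^\circ_j>q$ has constant probability. So the sign is plus. The constant is zero, because both variables vanish with constant probability. It follows that $\mathbb P(y^\circ_a\ne x^\circ_{j(a)})=o(p)$ on average over $i$.

Extend $j(\cdot)$ to a permutation. After applying it, $X$ and $Y$ differ in $o(nmp)$ entries outside $R$, in expectation. The set $R^c$ is a random sample of at least $\eta n/3$ rows, independent of $(X,Y)$. By Chernoff's bound, w.o.p. each of the $m^2$ column distances is at most $6/\eta$ times its restriction to $R^c$, plus $\lambda^2$. Since $\lambda^2=o(np)$, the result follows. ∎

### A.4 Proofs of Theorems 1 and 2

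**Theorem 1.** First let $m\asymp m^*$. The columns of $\Omega$ lie in a deterministic subspace $\mathcal K$ of dimension at most $L$. Thus $G-(A-\Omega)(A-\Omega)^\top$ can be described to unit accuracy with $O(n\lambda)$ nats, and so can the diagonal of $G$. Given this description, each other entry is predicted with mean squared error $O(mp^2)$. Its entropy is therefore at most $\ell+O(\log\lambda)$. For a maximizer $U$ in (1), we obtain

$$H(A\mid G)=H(A_{U^c}\mid G)+H(A_U\mid A_{U^c},G)\ge H(A_{U^c}\mid G)+\Delta_\ell(m)-o(n^2\lambda).$$

For $\beta\le0$, Proposition 2 is the matching upper bound. For $\beta>0$, we have $\Delta_\ell(m)=\max\{0,\,m\sum_ih_i-n^2\ell/2\}+o(n^2\lambda)$. The upper bound then follows from Proposition 2 at $(1-\varepsilon)m^*$ with $\varepsilon\to0$, since $H(G)$ and $H(A\mid G)$ both increase with $m$. This proves the first two statements for $m\asymp m^*$.

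By (F3), $H(A\mid G)/m$ increases with $m$. Together with Proposition 2, this gives the last statement and covers $m=o(m^*)$. If $m/m^*\to\infty$, then $U=[n]$ and $H(G)=O(n^2\log m)=o(H(A))$. Passing to subsequences covers every sequence $m$. ∎

**Theorem 2.** We may assume $\varepsilon<1/3$.

(a) By (F3) and Theorem 1 at $(1-\varepsilon/2)m^*$, we have $\mathcal H(m)=O(nh/\lambda^3)$. Expose the entries of one column in random order. Their conditional entropies decrease, so after $\lceil n/\lambda\rceil$ steps they are $O(h/\lambda^2)=o(\min(p,1))$. The error probability of the most likely value is at most the entropy.

(b) For $m\ge m^*/3$, apply Proposition 3 to $(A,\widehat A)$. For smaller $m$, apply it to the concatenation of $\lfloor(1-\varepsilon)m^*/m\rfloor$ independent copies of this pair. W.o.p., columns from different copies differ in at least $cnp$ entries, and any two columns differ in $O(np)$ entries. Rematching within copies therefore costs only a constant factor.

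(c) Suppose that the expected distance is $o(nm\min(p,1))$. The column permutation costs $O(m\lambda)=o(nmh)$ nats. The positions and correct values of the wrong entries cost $o(nmh)$, as do the revealed rows. Then $H(A\mid G)=o(H(A))$, contradicting Theorem 1. ∎

### A.5 Proof of Lemma A.1

More information reduces expected conditional covariance. That is, $\mathbb E[\Gamma_{\nu'}(k')\mid\mathcal F_k]\preceq\Gamma_\nu(k)$ for $\nu'\ge\nu$ and $k'\ge k$. Each Gaussian tag therefore carries at most $\frac12\mathbb E\operatorname{tr}\{\Lambda_\nu\Gamma_\nu(k)\}\le un/2$ nats. The tag $\tau^0$ carries $O(b\lambda)$ nats by (F2). This proves (a) for every $\nu<w^2$.

By concavity, $\psi_\nu=\mathbb E\log\det\{\Gamma_\nu(\nu r_1)+\delta I\}$ is nonincreasing. It lies between $-nw$ and $O(n\lambda)$. Choose $\nu<w^2$ with $\psi_\nu-\psi_{\nu+1}\le2n/w$. Let $\rho$ be the number of eigenvalues of $\Gamma_\nu(k_0)$ above $\sqrt\delta$, and let $\Pi$ be the projection onto the remaining eigenvectors.

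Using the observation $\Lambda^{1/2}W+Z$ itself as an estimate shows that $M_k\preceq I$. The matrix $Y_k=(M_k+\delta\Lambda)/u$ satisfies $\mathbb E\operatorname{tr}Y_k\le n$ and $\mathbb E\log\det Y_k\ge\psi_{\nu+1}-\psi_\nu$. Sum $y-1-\log y\ge0$ over its eigenvalues. In expectation, only $O(n/w)$ of them can lie below $3/4$. On the kernel of $\Pi$ we have $\delta\Lambda/u\preceq\sqrt\delta I$. Hence $\mathbb E\rho_k\ge\mathbb E\rho-O(n/w)$.

For a large constant $C$, let

$$\mathcal S=\{v\in\mathbb Z^n:\ \|v\|_1\le2Cnbp,\ \|\Pi v\|\le2\delta^{1/8}\}.$$

Choose $v_1,\dots,v_d\in\mathcal S$ greedily, each at distance at least $\exp(-\lambda^{3/2})$ from the span of its predecessors, until this is impossible. The singular values of $[v_1\cdots v_d]$ have product at least $\exp(-d\lambda^{3/2})$. All are at most $n^{O(1)}$, and all but $\rho$ are at most $2\sqrt n\,\delta^{1/8}$. Thus $d\le\rho+O(n\lambda^{3/2}/w)$, which proves (c).

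Let $U$ index a $d\times d$ minor of largest absolute value. By Cramer's rule, the span of the $v_i$ is $\{v:v_{U^c}=\Theta v_U\}$, where the entries of $\Theta$ lie in $[-1,1]$. For $\beta\le0$, there are $\exp\{O(n\bar a)\}$ integer vectors of $\ell_1$-norm $O(nbp)$. This gives (d).

By Markov's inequality and Poisson tail bounds, w.o.p. $\|\Pi(W-\mathbb E[W\mid\mathcal F,\tau])\|\le\delta^{1/8}$ and $\|W\|_1\le Cnbp$. Any two integer vectors with these properties differ by an element of $\mathcal S$, and $\|\pi(v)\|\le n^2\exp(-\lambda^{3/2})$ on $\mathcal S$. This proves (b). ∎

### A.6 Proof of Lemma A.2

**Step 1: a stable level.** For $k'\le k''$ we have $\mathbb E[M_{k''}\mid\mathcal F_{k'}]\preceq M_{k'}\preceq I$. Therefore

$$\mathbb E\|M_{k''}-M_{k'}\|_F^2\le\mathbb E\|M_{k''}\|_F^2-\mathbb E\|M_{k'}\|_F^2+2\,\mathbb E\operatorname{tr}(M_{k'}-M_{k''}).$$

Start at $k_1=k+(Et+1)b$ and sum over $u^{-4}$ steps of length $(2t-1)b$. All levels stay below $k_0+r_1$. Some step $(k',k'')$ satisfies

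$$\mathbb E\operatorname{tr}(M_{k'}-M_{k''})+\mathbb E\|M_{k'}-M_{k''}\|_F^2\le4nu^4.\tag{6}$$

Write $M=M_{k'}$ and $\bar\rho=\mathbb E\rho_{k'}$. Let $P$ be the inverse of $M/u$ on the eigenvectors of $M$ with eigenvalue at least $u/2$, and zero on the others. Then $\|P\|\le2$, and $PM/u$ is a projection of rank $\rho_{k'}$.

**Step 2: estimation errors of single groups.** Take $2t$ groups beyond column $k'$, and put $V_a=\Lambda^{1/2}W_a$. Let $\mathcal E_a$ be generated by $\mathcal F_{k'}$ and the columns and tags of the other $2t-1$ groups. For a standard Gaussian vector $Z_a$, define

$$e_a=V_a-\mathbb E[V_a\mid\mathcal E_a,\tau_a,V_a+Z_a],\qquad\chi_a=Pe_a,\qquad N_a=\mathbb E_{Z_a}[\chi_aZ_a^\top].$$

The last expectation integrates $Z_a$ only. Define $\bar e_a$ and $\bar N_a$ in the same way, with $\mathcal F_{k'}$ in place of $\mathcal E_a$. Jointly with $\mathcal F_{k'}$, the matrix $M^{(a)}=\mathbb E[e_ae_a^\top\mid\mathcal E_a]$ has the law of $M_{k''}$. By Bessel's inequality and (6),

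$$\mathbb E\|N_a\|_F^2\le\mathbb E\|\chi_a\|^2\le4un,\qquad\mathbb E\|N_a-\bar N_a\|_F^2\le4\,\mathbb E\|e_a-\bar e_a\|^2\le16nu^4.$$

The error is orthogonal to the observation $V_a+Z_a$. Hence $\mathbb E[N_a\mid\mathcal E_a]=-PM^{(a)}$ and $\mathbb E[\bar N_a\mid\mathcal F_{k'}]=-PM$. For $a'\ne a$, the matrix $\bar N_{a'}$ is $\mathcal E_a$-measurable, so

$$\mathbb E\langle N_a,N_{a'}\rangle=-\mathbb E\langle PM^{(a)},\bar N_{a'}\rangle+O(nu^{5/2})=u^2\bar\rho+O(nu^{5/2}).$$

Let $K(\varrho)$ be the value of $\mathbb E[\chi_a\cdot\chi_{a'}]$ when $Z_a$ and $Z_{a'}$ have correlation $\varrho$. By exchangeability, it does not depend on the pair. In its Hermite expansion, the coefficient of $\varrho$ is $\mathbb E\langle N_a,N_{a'}\rangle$, and the absolute values of all coefficients sum to at most $4un$. Thus

$$K(u^2)-K(0)=u^4\{\bar\rho+O(n\sqrt u)\}.\tag{7}$$

**Step 3: the sum cannot be denoised.** Fix an integer $1\le g\le tu^4$. Let $V=V_1+\dots+V_t$, and observe

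$$\mathcal O=V+u^{-1}(\zeta_1+\dots+\zeta_g),$$

with independent standard Gaussian vectors $\zeta_j$. To each $j$, assign $u^{-4}$ distinct groups among the first $t$. Give them the sign $+$ and the noise $Z_a=u\zeta_j+\sqrt{1-u^2}\,\zeta_a'$, with fresh $\zeta'_a$. Give $gu^{-4}$ of the last $t$ groups the sign $-$ and independent noises. Put $\chi=u\sum\pm\chi_a$.

For a group with sign $+$, the vector $u^{-1}\zeta_j-Z_a$ is independent of $Z_a$. So for either sign, $\mathcal O$ is a function of $(\mathcal E_a,V_a+Z_a)$ and of independent noise. It follows that $\chi$ has mean zero given $\mathcal F_{k'}$, the tags and $\mathcal O$.

Only groups with sign $+$ correlate with $V$. By (6),

$$\mathbb E[\chi\cdot V]=gu^{-3}\,\mathbb E\operatorname{tr}(PM^{(a)})=gu^{-2}\{\bar\rho+O(nu)\}.$$

The signs sum to zero, so the terms $K(0)$ cancel up to a multiple of the number of groups. By (7),

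$$\mathbb E\|\chi\|^2\le u^2\big[16gu^{-3}n+gu^{-4}\{\bar\rho+O(n\sqrt u)\}\big]=gu^{-2}\{\bar\rho+O(n\sqrt u)\}.$$

The minimum mean squared error for $V$ is at least $2\mathbb E[\chi\cdot V]-\mathbb E\|\chi\|^2$. At noise variance $gu^{-2}$, it is therefore at least $gu^{-2}\{\bar\rho-O(n\sqrt u)\}$.

**Step 4: adding the scales.** Condition as in the lemma, and reveal $k'-k_1$ further columns not used in $D$. Let $\operatorname{mmse}(v)$ be the error in estimating $\Lambda^{1/2}D$ from $\mathcal O_v=\Lambda^{1/2}D+\sqrt vZ$. For a signal of finite variance, the identity of Guo, Shamai and Verdú (2005) states that

$$I(D;\mathcal O_{v_0})=\frac12\int_{v_0}^\infty\operatorname{mmse}(v)\,v^{-2}\,dv .$$

Revealing every group outside $S_l$ brings us to level $k'$. So Step 3 gives $\operatorname{mmse}(v)\ge v\{\bar\rho-O(n\sqrt u)\}$ at each $v=y_l^2gu^{-2}$. The function $\operatorname{mmse}$ is increasing, and $y_{l+1}^2/y_l^2\le tu^4$. With $v_0=u^{-2}$, the integral gives

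$$I(D;\mathcal O_{v_0})\ge\{\bar\rho-O(n\sqrt u)\}\{\tfrac12\log(y_E^2tu^4)-O(1)\}.$$

Here $\log(y_E^2tu^4)=\log(np)-o(\lambda)$. Finally, given the other groups, $\mathcal O_{v_0}$ is a degraded version of the next tag of $W_0$. By Lemma A.1(a), $H(D\mid\mathcal O_{v_0})\ge H(W\mid\mathcal F_{k_0+r_1})-O(n/w)$. Add the two bounds and apply Lemma A.1(c). ∎

### A.7 Proof of Lemma A.3

Choose a prime $q$ with $q^2\asymp np/\lambda^{\kappa+5}$. We first treat one row, adapting the Fourier argument of Rao and Yehudayoff (2018) to sparse vectors.

**Claim.** *Let $n/\lambda^{\kappa+1}\le s\le mp/2$. Let $g(x)$ take at most $\exp\{E_0-Cs\log(em/s)\}$ values, where $C$ is large, and let $\phi(x)$ be integer valued. Call a row $z$ bad if $(g(x),\,z\cdot x+\phi(x)\bmod q)$ is at total variation distance more than $n^{-3}$ from $g(x)$ paired with an independent uniform residue. Then a Poisson row with means in $[p/C_0,C_0p]$ is bad with probability at most $e^{-cs}$.*

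Suppose not. Draw $z$ conditioned on being bad, so that its law has relative entropy at most $cs$. Expose $z_m,\dots,z_1$ in this order. Let $F$ be the set of $j$ at which the conditional probability of $z_j=0$, or that of $z_j=1$, is below $c_1p$, for a small constant $c_1$. Each such $j$ contributes at least a constant times $p$ to the chain rule. For small $c$, with probability at least $1/2$, we have $12C_0p|F|\le s$. Call such an $F$ small.

Let $\hat x_j$ be the most likely value of $x_j$ given $(g(x),x_{<j})$, and let $J=\{j:x_j\ne\hat x_j\}$. Fix a small $F$. The vector $x$ has more than $s$ nonzero entries in $F$ with probability at most $2^{1-s}$. Moreover, $x$ is determined by $g(x)$ and the list of pairs $(j,x_j)$ with $j\in(J\setminus F)\cup(F\cap\operatorname{supp}x)$. There are $\exp\{O(s\log(em/s))\}$ such lists of length at most $2s$. The bound on the atoms gives

$$\mathbb P_x(|J\setminus F|\le s)\le3\cdot2^{-s}.\tag{8}$$

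Fix a nontrivial character $\omega$ of $\mathbb Z/q\mathbb Z$, and define

$$T_j=\mathbb E\Big[\omega\Big(\sum_{l>j}z_lx_l+\phi(x)\Big)\,\Big|\,g(x),x_{\le j}\Big].$$

This depends on $z$ only through $z_{>j}$. Let $\mu_j$ be the law of $x_j$ given $(g(x),x_{<j})$. Let $t_a$ be the value of $\omega(z_jx_j)T_j$ at $x_j=a$, and let $\vartheta_j(a)$ be the angle between $t_a$ and $t_{\hat x_j}$, taking $\arg T_j=0$ when $T_j=0$. Then

$$|T_{j-1}|^2=\sum_a\mu_j(a)|t_a|^2-\frac12\sum_{a,a'}\mu_j(a)\mu_j(a')|t_a-t_{a'}|^2\le\sum_a\mu_j(a)|t_a|^2\{1-\mu_j(\hat x_j)\sin^2\vartheta_j(a)\}.$$

Since $\mu_j(\hat x_j)\ge1/(\lambda+1)$, iteration yields

$$\mathbb E_x|T_0|^2\le\mathbb E_x\prod_{j\in J}\Big\{1-\frac{\sin^2\vartheta_j(x_j)}{\lambda+1}\Big\}.$$

Fix $x$ and $j\in J$. Changing $z_j$ from $0$ to $1$ rotates $\vartheta_j(x_j)$ by a nonzero multiple of $2\pi/q$. As $q$ is odd, one of the two values gives $|\sin\vartheta_j(x_j)|\ge1/q$. If $j\notin F$, that value has conditional probability at least $c_1p$.

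Membership of $j$ in $F$ is decided by $z_{>j}$. Dividing each factor with $j\in J\setminus F$ by $1-c_1p/\{(\lambda+1)q^2\}$ therefore makes the product a supermartingale. Together with (8),

$$\mathbb E_z\big[\mathbf 1\{F\text{ small}\}\,\mathbb E_x|T_0|^2\big]\le3\cdot2^{-s}+\exp\Big\{-\frac{c_1sp}{(\lambda+1)q^2}\Big\}=n^{-\omega(1)}.$$

Summing over the characters and applying Parseval's identity, we find a row in the support that is not bad. This contradiction proves the Claim.

Now fix $(U,\Theta)$ and $A_U$, and put $s=\lceil d\bar a\sqrt\lambda+n/\lambda^{\kappa+1}\rceil$. Then $s\le mp/2$, and

$$s\log(em/s)=O(d\sqrt\lambda\log\lambda+n/\lambda^\kappa).$$

Go through the rows of $U^c$ in order, letting $g$ record the residues accepted so far. Accept the residue of a row if the row is not bad. Stop when $g$ has too many values for the Claim. Each accepted residue adds at least $\log q-n^{-2}$ to the entropy, and $\log q=\ell-o(\lambda)$.

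More than $n\lambda^{-1/4}$ rows are bad with probability at most $2^n\exp(-csn\lambda^{-1/4})$. This beats the union bound over the pairs in Lemma A.1(d). The entropy is therefore at least

$$\min\{E_0-Cs\log(em/s),\ (n-d-n\lambda^{-1/4})\log q\}-1.\qquad∎$$

### A.8 Proof of Lemma A.4

Let $J=\log(np)/\{2(\mu-1)\}$. Then $J=O(\lambda)$, $J\ge\log p$ for large $n$, and $J+\frac12\log(np)=\mu J$. By the matrix Bernstein inequality, w.o.p. $\|A-\Omega\|\le\lambda\sqrt{np}$. We work on this event. Let $\mathcal K$ be the subspace from Appendix A.4.

**Step 1: no short kernel vector.** We show that w.o.p. $Av\ne0$ for all nonzero $v\in\mathbb Z^m$ with $\|v\|_\infty\le e^J\lambda^{-C}$. The argument uses the idea of a least common denominator (Rudelson and Vershynin 2008).

Call a nonzero integer vector $v$ *null* if $Av$ is within $2\lambda^2\sqrt n$ of $\mathcal K$. Let $v$ be a shortest null vector, let $|\alpha|\le1/2$, and let $v'$ be an integer vector nearest to $\alpha v$. If $\|\alpha v-v'\|\le\lambda/\sqrt p$, then $Av'$ is within $2\lambda^2\sqrt n$ of $\mathcal K$ and $\|v'\|<\|v\|$. This forces $v'=0$. Hence

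$$\min_{v'\in\mathbb Z^m}\|\alpha v-v'\|\ge\min\{|\alpha|\,\|v\|,\ \lambda/\sqrt p\}\quad\text{for all }|\alpha|\le1/2.\tag{9}$$

Fix $\Omega$ and a vector $v$ of polynomial length that satisfies (9). The characteristic function of $(Av)_i$ at $2\pi\alpha$ has modulus at most $\exp(-c\min\{p\alpha^2\|v\|^2,\lambda^2\})$. So the atoms of $(Av)_i$ are $O(1/(\sqrt p\|v\|))$. At most $(C\lambda^2)^n$ integer points of polynomial length lie within $2\lambda^2\sqrt n$ of $\mathcal K$. Thus $v$ is null with probability at most $\{C\lambda^2/(\sqrt p\|v\|)\}^n$.

For $R\ge1$, there are at most $(CR)^m$ integer vectors with $\|v\|\le R\sqrt m$. Summing over dyadic $R$ gives probability $e^{-cn}$, as long as $R^{\mu-1}\le\sqrt{np}/\lambda^3$. This proves Step 1.

**Step 2: dilation.** Let $k=\lceil\log\sqrt p/\log\lambda\rceil+2$. For $0\le l\le k$, put

$$\mathcal A_l=\{v\in\mathbb Z^m:\ \|v\|_\infty\le\lambda^{1-l}\sqrt p,\ \|\pi(Av)\|_\infty\le2^le^{-\lambda^{5/4}}\}.$$

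Then $\mathcal A_0=\mathcal A$ and $\mathcal A_k=\{0\}$. So some $l<k$ has $|\mathcal A_l|/|\mathcal A_{l+1}|\ge|\mathcal A|^{1/k}$. Let $\mathcal B$ be a maximal subset of $\mathcal A_l$ whose points are more than $\lambda^{-l}\sqrt p$ apart in sup norm. Then $\mathcal A_l\subseteq\mathcal B+\mathcal A_{l+1}$, and so $|\mathcal B|\ge|\mathcal A|^{1/k}$.

Consider the sums

$$v+\lceil4\lambda^{l+1}\rceil\sum_{j=0}^{i-1}\lceil5\lambda\rceil^jv_j,\qquad v\in\mathcal A,\quad v_j\in\mathcal B.$$

They are distinct, because the highest differing term exceeds all lower terms together. Their sup norms are at most $\lambda^2\sqrt p\,(6\lambda)^i$. We can take $i=(J-\log\sqrt p-o(\lambda))/\log\lambda$ and keep all differences within the range of Step 1. The sums then have at least $|\mathcal A|^{(1-o(1))J/\log\sqrt p}$ distinct images under $A$.

Each image is an integer vector at which $\|\pi(\cdot)\|_\infty<1/2$, so it is determined by its coordinates in $U$. It also lies within $\lambda e^J\sqrt{nmp}$ of $\mathcal K$. Hence the logarithm of the number of images is at most

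$$d\{J+\tfrac12\log(np)+\tfrac12\log(n/d)+O(\log\lambda)\}+O(\lambda)=\{\mu J+o(\lambda)\}d+O(n/\lambda^\kappa).$$

Comparing the two counts proves the lemma. ∎
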